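# LEARNING APPROXIMATE PSEUDO BOOLEAN EQUATIONS FROM POSITIVE EXAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Solution sets of multilinear equations of bounded degree $k$ in $n$ boolean variables are known to be learnable from positive examples without false positives. We show that the equations need not hold exactly. If positive examples satisfy them to within $\varepsilon$ and negative examples violate them by at least 1, then polynomial time learning is possible if and only if $\varepsilon=O(n^{-k/2})$. A tolerance of this order can be allowed with no increase in the order of the sample size. Already for $k=1$, the enlarged class contains concepts whose exact equations require degree $\Omega(\sqrt n/\log^2 n)$ over every abelian group. For all $k$ and $\varepsilon$, the logarithm of the sample complexity at constant accuracy is $k+n\varepsilon^{2/k}$, up to a factor $O(\log n)$.

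## 1. Introduction

In the model of Valiant [1], a learner who sees only positive examples must recognize most future positive examples and accept no negative one. Shvaytser [2] showed that this can be done in polynomial time for the solutions of real multilinear equations of bounded degree $k$. For error and failure probability $1/h$, his algorithm uses $O(h(n^k+\log h))$ examples. The lattice algorithm of Helmbold, Sloan and Warmuth [3], applied to the monomials, extends polynomial time learnability to congruences with unknown moduli.

Both algorithms need the equations to hold exactly. An arbitrarily small perturbation can make the examples span the whole space, and the algorithm of [2] then accepts every vector. Nor can equations simply be replaced by inequalities: halfspaces on the cube are not learnable in this model, even with membership queries [7].

General characterizations and sample bounds are available in terms of the intersection closure of a class [4-7]. They leave open, for a particular class, how large the dimension of that closure is and whether the closure can be computed. Other work allows false positives [8], assumes a smooth distribution [9], or uses examples of both labels [10].

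Here we keep the model of [2] and determine how far the equations can be relaxed. Suppose that they hold to within $\varepsilon$ on positive examples, and that each negative example violates one of them by at least 1. Let $N$ be the number of monomials of degree at most $k$, and put $\lambda=n\varepsilon^{2/k}$. We prove the following.

- For $\varepsilon\le(2N)^{-1/2}$, a polynomial time algorithm learns from $O(h(N+\log h))$ examples. The case $\varepsilon=0$ is the theorem of [2].
- For fixed $k$, polynomial learnability holds exactly when $\lambda$ is bounded. For all $k$ and $\varepsilon$, the number of examples needed at constant $h$ lies between $2^{\Omega(k+\lambda)}$ and $n^{O(k+\lambda)}$.
- For $k=1$ and $\varepsilon=\gamma/\sqrt n$, a linear number of examples suffices if $\gamma<1$, and $\Omega(n^{3/2})$ are needed if $\gamma>1$.
- Some concepts that we learn from a linear number of examples cannot be expressed by equations or congruences of degree $o(\sqrt n/\log^2 n)$. They lie outside the classes of [2] and [3] for every bounded degree.

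The closest mathematical work concerns arbitrary vectors in $N$ dimensions. The scale $N^{-1/2}$, and polynomial bounds at any constant multiple of it, appear in Alon's theorem on perturbed identity matrices [11] and in Barvinok's approximation of convex bodies [12]. The same scale governs misspecified linear bandits [13,14]. For arbitrary features the relevant exponent is $N\varepsilon^2$, up to logarithms, and this is of order $\lambda^k$ for fixed $k$. We show that for monomials on the cube the exponent is $\lambda$. For example, when $k=2$ and $\varepsilon=n^{-1/2}$, the general bound is no better than $2^n$, while the true complexity is $\exp(n^{1/2+o(1)})$.

Our upper bound uses the trace and power method of [11], and the martingale method of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [15]. The lower bounds and the separation from exact equations require functions that avoid the gap between $\varepsilon$ and 1 on the entire cube. These are constructed in Sections 3.1 and 6.

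## 2. Definitions

A *vector* is an element of $\{0,1\}^n$. Throughout, $n\ge2$, $1\le k\le n$ and $0\le\varepsilon<1$. We write

$$N_d=\sum_{i=0}^{d}\binom ni,\qquad N=N_k,\qquad \lambda=n\varepsilon^{2/k}.$$

The *degree* of a real function on the vectors is the degree of its multilinear expansion. Let $\phi(v)\in\{0,1\}^N$ list the values at $v$ of all monomials of degree at most $k$. The functions of degree at most $k$ are exactly the linear functionals of $\phi(v)$.

A *partial concept* is a pair $(P,Q)$ of disjoint sets of vectors, its positive and negative examples. It is a *concept* if every vector belongs to $P\cup Q$, and then we identify it with $P$.

We say that $(P,Q)$ has *degree $k$ and tolerance $\varepsilon$* if for each $w\in Q$ there is a function $f$ of degree at most $k$ with

$$|f(v)|\le\varepsilon\quad\text{for all }v\in P,\qquad |f(w)|\ge1. \tag{1}$$

Neither the number of functions nor the size of their coefficients is restricted. The class of such partial concepts is $C^*(n,k,\varepsilon)$, and the class of such concepts is $C(n,k,\varepsilon)$. The class studied in [2] is $C(n,k,0)$.

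If one function serves for all $w\in Q$, we speak of a *single equation*. For a concept, this says that its complement has $\varepsilon$-approximate nondeterministic degree at most $k$, in the terminology of [16].

A learner is given $n,k,\varepsilon$, a parameter $h>1$, and $m$ independent examples from an unknown distribution $D$ on $P$. It outputs a description of a set $H$ of vectors. With probability at least $1-1/h$, we require

(i) $H\cap Q=\emptyset$;

(ii) $D(P\setminus H)<1/h$.

The *sample complexity* of a class is the least $m$ for which some learner achieves this for all targets in the class and all $D$. Our algorithm satisfies (i) with certainty, as is required in [2]. Our lower bounds hold even for randomized learners that may fail either condition. Time bounds include the time to test membership in $H$. For these bounds $\varepsilon$ is rational and is counted as part of the input.

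## 3. Algebraic structure of approximate equations

Call a set $Y$ of vectors *separated* if for every $y\in Y$ there is a function $f_y$ of degree at most $k$ with

$$f_y(y)=1,\qquad |f_y(z)|\le\varepsilon\quad\text{for }z\in Y\setminus\{y\}.$$

Let $M=M(n,k,\varepsilon)$ be the largest size of a separated set. For $\varepsilon=0$, a set is separated when the vectors $\phi(y)$ are linearly independent. Thus $M$ takes the place of the dimension in the exact theory.

**Theorem 1:**

(a) If $N\varepsilon^2<1$, then $M\le N/(1-N\varepsilon^2)$.

(b) In all cases $M\le2N_d$, where $d$ is the least multiple of $k$ that is at least $e\lambda+1$.

**Proof:** Let $Y$ be separated and of size $M$. For an integer $r\ge1$, consider the matrix $A=(f_y(z)^r)_{y,z\in Y}$. Each row is the restriction to $Y$ of a function of degree at most $kr$, so $A$ has rank at most $N_{kr}$.

The trace of a real matrix is at most the sum of its singular values. By the Cauchy-Schwarz inequality,

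$$M^2=(\operatorname{tr}A)^2\le\operatorname{rank}(A)\sum_{y,z}A_{yz}^2\le N_{kr}\,(M+M^2\varepsilon^{2r}).$$

Therefore

$$M\,(1-N_{kr}\varepsilon^{2r})\le N_{kr}. \tag{2}$$

Taking $r=1$ gives (a).

For (b), if $d\ge n$ then $M\le2^n=N_d$. Otherwise take $r=d/k$. Since $N_d\le(en/d)^d$ and $\varepsilon^{2r}=(\lambda/n)^d$,

$$N_d\,\varepsilon^{2r}\le(e\lambda/d)^d\le(1-1/d)^d<1/2,$$

and (2) gives the claim. □

The gain over arbitrary features comes from the rank bound $N_{kr}$. For arbitrary features one only has $\binom{N+r-1}{r}$.

### 3.1. Large separated sets

The functions $f_y$ may take values between $\varepsilon$ and 1 outside $Y$, so they need not define concepts. Call $Y$ *strongly separated* if for every $y\in Y$ there is a concept $c_y$, given by a single equation of degree $k$ and tolerance $\varepsilon$, such that $c_y\cap Y=Y\setminus\{y\}$. Let $M_1$ be the largest size of such a set. Dividing the function that defines $c_y$ by its value at $y$ shows that $M_1\le M$.

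**Lemma 1:** Let $X$ be the set of vectors that solve a finite system of linear equations with integer coefficients, and let $y\in X$. Suppose that $\ell$ has degree at most 1, that $\ell(y)=1$, and that $|\ell|\le\varepsilon^{1/k}$ on $X\setminus\{y\}$. Then the concept $X\setminus\{y\}$ is given by a single equation of degree $k$ and tolerance $\varepsilon$.

**Proof:** Write the system as $L_1=\dots=L_u=0$. For a sufficiently large integer $B$, the integer valued function $L=\sum_iB^iL_i$ vanishes exactly on $X$. Put

$$f=\ell^k+KL,\qquad K=1+\max_v|\ell(v)|^k.$$

Then $|f|\le\varepsilon$ on $X\setminus\{y\}$, $f(y)=1$, and $|f|\ge1$ outside $X$. □

**Theorem 2:**

(a) $M_1\ge N$.

(b) $M_1\ge e^{\lambda/4}/16$.

(c) Fix an integer $t\ge1$ and a number $\lambda_0>t^2/4$. If $\lambda\ge\lambda_0$, then $M_1\ge(1-o(1))\,n^{(t+1)/2}$ as $n\to\infty$.

**Proof:** (a) Let $Y$ consist of the $N$ vectors with at most $k$ ones. Order these vectors and the monomials by inclusion. The evaluation matrix is then triangular with unit diagonal. Hence for each $y\in Y$ some function of degree at most $k$ is nonzero at $y$ and vanishes on the rest of $Y$. Scale it so that all its nonzero values have absolute value at least 1, and let $c_y$ be its zero set.

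(b) We use an argument of Gilbert-Varshamov type with one random congruence. Let $s=\lceil n/2\rceil$ and $\tau=\varepsilon^{1/k}=\sqrt{\lambda/n}$. For $x,y\in\{0,1\}^s$ put

$$\ell_y(x)=\frac1s\sum_{i=1}^s(2x_i-1)(2y_i-1).$$

By Hoeffding's inequality, for each $y$ the fraction of $x$ with $|\ell_y(x)|>\tau$ is at most $2e^{-s\tau^2/2}\le\beta$, where $\beta=2e^{-\lambda/4}$. Since $\lambda\le2s$, we have $\beta2^s\ge2$. Bertrand's postulate therefore gives a prime $q$ with

$$2\beta2^s\le q\le4\beta2^s.$$

Choose $a\in\{0,\dots,q-1\}^s$ uniformly. Call $y$ *good* if there is no $x\ne y$ with both $|\ell_y(x)|>\tau$ and $a\cdot x\equiv a\cdot y\pmod q$. For $x\ne y$ the congruence has probability $1/q$, so each $y$ is good with probability at least $1/2$.

Fix $a$ for which at least $2^{s-1}$ points are good. For some residue $r\in\{0,\dots,q-1\}$, the number of good points with $a\cdot y\equiv r$ is at least

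$$2^{s-1}/q\ge1/(8\beta)=e^{\lambda/4}/16.$$

Let $z$ be the integer whose binary digits are the remaining $n-s$ variables, and let $X$ be the solution set of $a\cdot x=r+qz$. Every $x$ with $a\cdot x\equiv r$ extends to exactly one element of $X$, because its quotient is less than $s\le2^{n-s}$. Lemma 1 applies, with $\ell_y$, to the extension of every good $y$ in this residue class. These extensions form a strongly separated set.

(c) We express the Kautz-Singleton encoding of a Reed-Solomon code [17] by linear equations. By the prime number theorem there is a prime $q=(1-o(1))\sqrt n$ with $q^2+q\lceil2\log_2q\rceil\le n$. We may assume $q>t$.

Take variables $x_{ab}$ for $0\le a,b<q$, impose $\sum_bx_{ab}=1$ for every $a$, and write $u_a=\sum_bb\,x_{ab}$. By Lagrange interpolation there are $\gamma_{aj}\in\{0,\dots,q-1\}$ with the following property. The sequence $(u_a)$ is the table of values of a polynomial of degree at most $t$ over $\mathbb F_q$ exactly when

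$$\sum_{j=0}^t\gamma_{aj}u_j=u_a+qz_a\qquad(t<a<q)$$

for some integers $z_a$. These integers are unique and satisfy $0\le z_a<q^2$. Represent each by $\lceil2\log_2q\rceil$ boolean variables, and set all unused variables to zero.

The solution set $X$ has one vector for each of the $q^{t+1}$ polynomials. For such a polynomial $g$, put

$$\ell_g=\frac{\sum_ax_{a,g(a)}-t/2}{q-t/2}.$$

This equals 1 at the vector of $g$. Distinct polynomials agree in at most $t$ places, so on the rest of $X$, for large $n$,

$$|\ell_g|\le\frac{t}{2q-t}\le\sqrt{\lambda_0/n}\le\varepsilon^{1/k}.$$

By Lemma 1, $X$ is strongly separated. □

## 4. An algorithm for approximate equations

The hypothesis of [2] accepts $w$ when $\phi(w)$ is a linear combination of the vectors $\phi(v)$ of the examples. We also bound the coefficients of the combination. Geometrically, we dilate the symmetric convex hull of the sample. Dilated hulls have been used for one sided classification under a different margin assumption in [18].

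**Algorithm B:**

1. Draw $m$ positive examples, and store the set $S$ of vectors obtained.
2. To classify a vector $w$, solve the linear program
$$\text{minimize }\sum_{v\in S}|\alpha_v|\quad\text{subject to}\quad\sum_{v\in S}\alpha_v\phi(v)=\phi(w). \tag{3}$$
3. Accept $w$ if (3) is feasible and its optimum $\mu$ satisfies $\varepsilon\mu<1$.

In standard form, (3) has $N$ equations, at most $2m$ nonnegative variables, and coefficients in $\{0,1,-1\}$. It can be solved exactly in time polynomial in $N$ and $m$ [19]. The coefficients of the target equations do not enter the running time.

Let $H(S)$ be the set of accepted vectors. It has the following properties.

a) $S\subseteq H(S)$, and $S\subseteq S'$ implies $H(S)\subseteq H(S')$. Both follow from (3) and $\varepsilon<1$.

b) $w\notin H(S)$ if and only if some $f$ of degree at most $k$ has $f(w)=1$ and $|f|\le\varepsilon$ on $S$.

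**Proof:** If $f$ exists, every feasible $\alpha$ satisfies $1=\sum\alpha_vf(v)\le\varepsilon\sum|\alpha_v|$, so $w$ is rejected.

Conversely, suppose that $w$ is rejected. If (3) is infeasible, some linear functional equals 1 at $\phi(w)$ and vanishes on $\phi(S)$. If (3) is feasible, then $\varepsilon\mu\ge1$. Linear programming duality gives a function $g$ of degree at most $k$ with $|g|\le1$ on $S$ and $g(w)=\mu$. Take $f=g/\mu$. □

c) If $(P,Q)\in C^*(n,k,\varepsilon)$ and $S\subseteq P$, then $H(S)\cap Q=\emptyset$.

**Proof:** For $w\in Q$, divide the function in (1) by $f(w)$ and apply (b). □

d) In any sequence $v_1,\dots,v_j$, at most $M$ indices $i$ satisfy $v_i\notin H(\{v_l:l\ne i\})$.

**Proof:** By (a), the vector at such an index occurs only once in the sequence. By (b), these vectors form a separated set. □

## 5. Learnability of approximate equations

We can now prove the main theorem.

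**Theorem 3:** Algorithm B learns $C^*(n,k,\varepsilon)$, and hence $C(n,k,\varepsilon)$, from any number

$$m\ge2\lceil2h(M+2\ln h)\rceil$$

of positive examples, and it never accepts a negative example. In particular:

(a) If $\varepsilon\le(2N)^{-1/2}$, then $O(h(N+\log h))$ examples suffice.

(b) For every $\varepsilon$, $O(h(N_d+\log h))$ examples suffice, where $d\le k+e\lambda+1$ is as in Theorem 1.

The constants are absolute, and the time is polynomial in these bounds and the length of $\varepsilon$.

**Proof:** Condition (i) is property (c) of Section 4. To prove (ii), we follow [15] in reading the sample both backward and forward. By monotonicity it suffices to take $m=2s$, with $s=\lceil2h(M+2\ln h)\rceil$.

Let $v_1,\dots,v_{2s}$ be the examples. Put $H_j=H(\{v_1,\dots,v_j\})$ and $E_j=D(P\setminus H_j)$, and let $I_j$ be the indicator of $v_j\notin H_{j-1}$. Define

$$Z=\sum_{j=s+1}^{2s}I_j,\qquad W=\sum_{j=s+1}^{2s}E_{j-1}.$$

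Condition on the multiset $\{v_1,\dots,v_j\}$ and on the sequence $v_{j+1},\dots,v_{2s}$. This determines every $I_l$ with $l>j$, and $v_j$ is a uniformly chosen member of the multiset. By property (d), the conditional probability that $I_j=1$ is at most $M/j$. Thus

$$\mathbb E\prod_{l=j}^{2s}2^{I_l}\le\Big(1+\frac Mj\Big)\,\mathbb E\prod_{l=j+1}^{2s}2^{I_l}.$$

Applying this for $j=s+1,\dots,2s$ gives

$$\mathbb E\,2^Z\le(1+M/s)^s\le e^M. \tag{4}$$

In the forward direction,

$$\mathbb E[2^{-I_j}\mid v_1,\dots,v_{j-1}]=1-E_{j-1}/2\le e^{-E_{j-1}/2}.$$

Successive conditioning gives

$$\mathbb E\,[2^{-Z}e^{W/2}]\le1. \tag{5}$$

By (4), (5) and the Cauchy-Schwarz inequality, $\mathbb E\,e^{W/4}\le e^{M/2}$. The errors $E_j$ do not increase with $j$, so $W\ge sE_{2s}$. Markov's inequality now yields

$$\Pr(E_{2s}\ge1/h)\le\exp\Big(\frac M2-\frac{s}{4h}\Big)\le\frac1h.$$

Statements (a) and (b) follow from Theorem 1. □

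### 5.1. Optimality of the tolerance and the sample size

The next theorem adapts the standard lower bound argument based on rarely seen examples. It shows that, on $C^*(n,k,\varepsilon)$, Algorithm B has optimal sample size up to an absolute constant for all values of the parameters.

**Theorem 4:** Let $h\ge5$. The sample complexity of $C^*(n,k,\varepsilon)$ is $\Theta(h(M+\log h))$. The sample complexity of $C(n,k,\varepsilon)$ is $\Omega(h(M_1+\log h))$, even if the target is given by a single equation.

**Proof:** The upper bound is Theorem 3. Suppose that a learner succeeds with $m$ examples.

Let $w=(1,0,\dots,0)$. Consider first the concept $x_1=0$, with $D$ concentrated on the zero vector. It shows that, on a sample of zero vectors, the learner rejects $w$ with probability at least $1-1/h$.

Next let the concept be the whole cube, with mass $1/h$ on $w$ and the remaining mass on the zero vector. The learner fails with probability at least $(1-1/h)^{m+1}$. This must be at most $1/h$, so

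$$m+1\ge(h-1)\ln h. \tag{6}$$

Now let $Y$ be a largest separated set in the case of $C^*$, and a largest strongly separated set in the case of $C$. If $|Y|\le2$, then (6) suffices. Otherwise fix $y_0\in Y$, and put $Y'=Y\setminus\{y_0\}$ and $s=|Y'|$.

Choose $y\in Y'$ uniformly. The target is $(Y\setminus\{y\},\{y\})$ in the first case and $c_y$ in the second. The distribution gives mass $1-2/h$ to $y_0$ and spreads mass $2/h$ evenly over $Y'\setminus\{y\}$.

Let $U$ be the set of points of $Y'$ missing from the sample. Given the sample and the learner's random choices, $y$ is uniform on $U$. Success requires that $H$ omit $y$ and fewer than $(s-1)/2$ other points of $Y'$. Thus it requires

$$y\in Y'\setminus H\qquad\text{and}\qquad|Y'\setminus H|\le s/2.$$

When $|U|\ge3s/4$, this has conditional probability at most $2/3$.

If $m\le hs/80$, the expected number of draws from $Y'$ is at most $s/40$, so $|U|<3s/4$ has probability at most $1/10$. The probability of success is then at most $2/3+1/10<4/5$, a contradiction. Hence $m>hs/80$. Together with (6), this proves both lower bounds. □

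The following corollaries hold for both $C$ and $C^*$.

**Corollary 4.1:** Fix $k$, and let $\varepsilon=\varepsilon(n)$. If $\varepsilon=O(n^{-k/2})$, the class is learnable in time polynomial in $n$ and $h$. Otherwise it is not learnable from polynomially many examples.

**Proof:** In the first case, round $\varepsilon$ up to a rational of $O(\log n)$ bits that is still $O(n^{-k/2})$. This only enlarges the class, and $d$ in Theorem 3(b) is bounded. In the second case $\lambda$ is unbounded. For every $t$, Theorems 2(c) and 4 then give the lower bound $\Omega(n^{(t+1)/2})$ for infinitely many $n$. □

**Corollary 4.2:** For $h=5$ and all $n,k,\varepsilon$, the sample complexity is at least $2^{\Omega(k+\lambda)}$ and at most $n^{O(k+\lambda)}$. For fixed $k$ and $\varepsilon=n^{-\alpha}$, with fixed $0<\alpha<k/2$, it is

$$\exp\big(n^{1-2\alpha/k+o(1)}\big).$$

**Proof:** Use Theorems 2(a), 2(b), 3(b) and 4, together with $N\ge2^k$ and $N_d\le(n+1)^d$. □

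**Corollary 4.3:** Let $k=1$, $h\ge5$ and $\varepsilon=\gamma/\sqrt n$, with $\gamma$ fixed and $n\to\infty$. The sample complexity is $\Theta(h(n+\log h))$ if $\gamma<1$, and $\Omega(hn^{3/2})$ if $\gamma>1$.

**Proof:** Here $N=n+1$ and $\lambda=\gamma^2$. For $\gamma<1$, Theorems 1(a) and 2(a) show that $M$ and $M_1$ are $\Theta(n)$. For $\gamma>1$, use Theorem 2(c) with $t=2$. Then apply Theorems 3 and 4. □

## 6. Learnability of boolean concepts beyond exact equations

Consider a $k$-CNF formula whose positive examples may violate up to $r\ge1$ clauses. The number $F(v)$ of violated clauses has degree at most $k$. The product construction of [2] gives the exact equation $\prod_{j=0}^r(F-j)=0$, whose degree bound $k(r+1)$ grows with $r$.

If negative examples violate at least $r\sqrt{2N}$ clauses, Theorem 3(a) applies directly to $F/r$. Then $O(h(n^k+\log h))$ examples suffice, and the learner need not know $r$. For fixed $k$, learning remains polynomial if negative examples violate at least $\delta rn^{k/2}$ clauses, for any constant $\delta>0$. The same holds for clauses with arbitrary nonnegative weights.

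We now show that tolerance cannot in general be removed by a better choice of exact equations. Define the *exact degree* of $(P,Q)$ as the least $d$ with the following property. For each $w\in Q$ there are an abelian group $G$ and a function

$$F(x)=\sum_{|T|\le d}a_T\prod_{i\in T}x_i,\qquad a_T\in G,$$

that vanishes on $P$ but not at $w$. This permits equations over all fields, congruences with arbitrary moduli, and mixtures of the two.

**Theorem 5:** For infinitely many $n$ there is a concept, given by a single equation of degree 1 and tolerance $(2n+2)^{-1/2}$, whose exact degree is $\Omega(\sqrt n/\log^2n)$.

These concepts fall under Theorem 3(a) with $k=1$, so they are learned from $O(h(n+\log h))$ examples.

**Proof:** We encode the evaluation of a polynomial over a finite field, and remove the zero polynomial. As in secret sharing [20], a few intermediate values reveal nothing about a suitably chosen linear form.

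Let $s=2^j$ be large. Linnik's theorem [21] states that the least prime in a reduced residue class modulo $s$ is at most $s^{O(1)}$. Take such a prime $q\equiv1\pmod s$, and let $\omega\in\mathbb F_q$ have order $s$.

The fast Fourier transform computes the values $g(\omega^a)$, $0\le a<s$, from the coefficients $g_0,\dots,g_{s-1}$ of a polynomial $g$. It uses $sj$ instructions of the form

$$u\leftarrow u'+\gamma u''\pmod q,\qquad \gamma\in\{0,\dots,q-1\}.$$

Give each input and each instruction its own register. The content of every register is an $\mathbb F_q$-linear form in $g$.

Represent each register, and each auxiliary integer $z_i$ below, by $\lceil\log_2q\rceil$ boolean variables. Give each of the $s$ output registers an additional boolean variable $\xi$. Impose the following equations over the integers, with a new auxiliary integer in every equation:

$$\begin{aligned}
&u+z_1=q-1&&\text{for each register},\\
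&u'+\gamma u''=u+qz_2&&\text{for each instruction},\\
&u+\xi=1+z_3,\qquad u+z_4=(q-1)(1-\xi)&&\text{for each output}.
\end{aligned}$$

The first two lines force a correct computation. The last forces $\xi=1$ exactly when $u=0$. Every input $g$ extends to a unique solution $v(g)$, and each boolean variable of $v(g)$ is determined by at most two registers. The number of variables is $n=\Theta(s\log^2s)$.

Put

$$t=\Big\lfloor\frac{s}{\sqrt{2n+2}}\Big\rfloor=\Theta\Big(\frac{\sqrt n}{\log^2n}\Big),$$

and add the equations $g_i=0$ for $i>t$. The solution set is now $X=\{v(g):g\in V\}$, where $V$ is the space of polynomials of degree at most $t$.

The function $\ell=\frac1s\sum\xi$ equals 1 at $v(0)$. A nonzero $g\in V$ has at most $t$ roots, so $0\le\ell\le t/s$ on the rest of $X$. By Lemma 1, the concept $c=X\setminus\{v(0)\}$ has the stated representation.

Let $d\le t/4$. The value at $v(g)$ of a monomial of degree at most $d$ is determined by at most $2d$ linear forms on $V$. These span at most $q^{2d}$ forms. Since $q>s$ and $s$ is large, the number of monomials is at most $(n+1)^d\le q^{2d}$. All the spans together therefore contain at most $q^{4d}<q^{t+1}$ forms. Choose a linear form $\psi$ on $V$ outside all of them.

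For each monomial there is then a $g^*\in V$ on which its forms vanish and for which $\psi(g^*)=1$. Translation by $g^*$ maps $\{\psi=0\}$ bijectively onto $\{\psi=1\}$ and preserves the value of that monomial. Consequently every $F$ of degree at most $d$, over any abelian group, satisfies

$$\sum_{\psi(g)=0}F(v(g))=\sum_{\psi(g)=1}F(v(g)).$$

If $F$ vanishes on $c$, this identity reduces to $F(v(0))=0$. Since $v(0)$ is a negative example, the exact degree exceeds $t/4$. □

For partial concepts the separation is nearly the largest possible, and it persists at any polynomially small tolerance.

**Theorem 6:** For every constant $A>0$ and all large $n$, some partial concept of degree 1 and tolerance $n^{-A}$ has exact degree $\Omega(n/\log n)$.

**Proof:** Let $b=\lceil(A+1)\log_2n\rceil+2$, $s=\lfloor n/b\rfloor$ and $B=2^{b-2}$. Read $s$ disjoint blocks of $b$ variables as integers $a_1,\dots,a_s$, and consider only vectors whose remaining variables are zero. Put

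$$\sigma(a)=\sum_ia_i-sB,\qquad P=\{a:0\le\sigma(a)<s\},\qquad Q=\{a:|\sigma(a)|\ge B\}.$$

The function $\sigma/B$ gives tolerance $s/B\le n^{-A}$.

Suppose that $F$ has degree less than $s$ and vanishes on $P$. We show by induction on $u\ge0$ that $F(a)=0$ whenever $\sigma(a)=u$ and all $a_i\ge u$. For $u<s$ this holds because $a\in P$.

Let $u\ge s$. Every monomial of $F$ misses some block, so

$$\sum_{T\subseteq\{1,\dots,s\}}(-1)^{|T|}F(a-\mathbf 1_T)=0,$$

where $\mathbf 1_T$ is the indicator vector of $T$. For nonempty $T$, the point $a-\mathbf 1_T$ has $\sigma=u-|T|\ge0$, and all its entries are at least $u-|T|$. Its term vanishes by induction, so $F(a)=0$.

Taking $u=B$ shows that $F$ vanishes at the negative example $(2B,B,\dots,B)$. The exact degree is therefore at least $s$. □

## 7. Concluding remarks

Multilinear equations of bounded degree remain learnable from positive examples when they hold only approximately, and $n^{-k/2}$ is the precise order of the tolerance that can be allowed. The resulting class contains concepts with no exact description of low degree. The learned knowledge is represented by a linear program, which reduces to the hypothesis of [2] when the tolerance is zero.

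Theorem 4 determines the sample complexity for partial concepts up to a constant factor in terms of $M$. Our estimates of $\log M$ can still differ by a factor of order $\log n$. For $k=1$, a gap of the same kind occurs in the rank bounds for perturbed identity matrices [11], and we have not closed it.

## References

1. L. G. Valiant, "A theory of the learnable", *Communications of the ACM* 27 (1984), 1134-1142.
2. H. Shvaytser, "Representing knowledge in learning systems by pseudo boolean functions", *Theoretical Aspects of Reasoning about Knowledge*, 1988.
3. D. Helmbold, R. Sloan and M. K. Warmuth, "Learning integer lattices", *SIAM Journal on Computing* 21 (1992).
4. B. K. Natarajan, "On learning boolean functions", *ACM Symposium on Theory of Computing*, 1987, 296-304.
5. J. Kivinen, "Learning reliably and with one-sided error", *Mathematical Systems Theory* 28 (1995).
6. M. Darnstädt, "The optimal PAC bound for intersection-closed concept classes", *Information Processing Letters* 115 (2015).
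7. S. Hanneke, A. Mehrotra, G. Velegkas and M. Zampetakis, "What is learnable in Valiant's theory of the learnable?", arXiv:2605.13840, 2026.
8. S. Ben-David, F. Mansouri, A. Mehrotra and M. Zampetakis, "Surprises in proper positive-only learning", arXiv:2606.28309, 2026.
9. J. H. Lee, A. Mehrotra and M. Zampetakis, "Smoothed analysis of learning from positive samples", arXiv:2504.10428, 2025.
10. V. Kanade and J. Thaler, "Distribution-independent reliable learning", arXiv:1402.5164, 2014.
11. N. Alon, "Perturbed identity matrices have high rank: proof and applications", *Combinatorics, Probability and Computing* 18 (2009).
12. A. Barvinok, "Thrifty approximations of convex bodies by polytopes", arXiv:1206.3993, 2012.
13. S. S. Du, S. M. Kakade, R. Wang and L. F. Yang, "Is a good representation sufficient for sample efficient reinforcement learning?", *International Conference on Learning Representations*, 2020.
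14. T. Lattimore, C. Szepesvári and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model", *International Conference on Machine Learning*, 2020.
15. I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy, "Optimal PAC bounds without uniform convergence", *IEEE Symposium on Foundations of Computer Science*, 2023.
16. R. Kothari, M. Kovacs-Deak, D. Wang and R. Z. Yang, "Rational degree is polynomially related to degree", arXiv:2601.08727, 2026.
17. W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes", *IEEE Transactions on Information Theory* 10 (1964).
18. M. Bressan, N. Cesa-Bianchi, S. Lattanzi and A. Paudice, "On margin-based cluster recovery with oracle queries", *Advances in Neural Information Processing Systems*, 2021.
19. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
20. A. Shamir, "How to share a secret", *Communications of the ACM* 22 (1979).
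21. Yu. V. Linnik, "On the least prime in an arithmetic progression I, II", *Matematicheskii Sbornik* 15 (1944).
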